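# SPUR: Series–Parallel Unfolding for Process-Level Verification at a Cost Independent of the Number and Length of Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Process reward models score the individual steps of a reasoning path, and each score costs a call to a language model. The GICA framework aims to make the number of calls independent of the number of candidate paths by assuming that scores are linear in known features. We show that the sharing of steps is enough on its own. Let the candidates be the paths of a graph with $T$ layers and at most $W$ steps per layer, and let the verifier's scores be arbitrary numbers in $[0,1]$. Our algorithm, SPUR, estimates the best average path score to within $\epsilon$ and identifies an $\epsilon$-optimal top-$K$ set of final answers, with probability $1-\delta$, using

$$W^{O\left(\log^4(\epsilon^{-1}\log W)\right)}\log(1/\delta)$$

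verifier calls. The bound depends on neither $T$ nor the number of paths, which can be $W^T$. For fixed $\epsilon$ the exponent is $O((\log\log W)^3)$. SPUR also selects a nearly optimal path and reveals any requested step of it at the same cost. The main tool is a structure theorem: a layered graph can be randomly unfolded into a series–parallel graph of almost polynomial width that approximately preserves any given path. As a consequence, the Hamming distance to the language of a read-once branching program can be estimated with a number of queries that is independent of its length and almost polynomial in its width.

## 1 Introduction

Test-time scaling (TTS) generates many reasoning paths and lets a verifier choose among them. Process reward models (PRMs) judge each step separately (Lightman et al., 2023), and recent ones produce a chain of thought for every judgment (Khalifa et al., 2026). Verification then becomes expensive when the paths are numerous and when they are long.

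GICA (Anonymous, 2026) treats a path as a *compositional arm*, whose utility is the average of step scores that can be queried separately. It states a sample-complexity bound with no dependence on the number $M$ of paths. That bound assumes a linear model for the scores. It also assumes an alignment condition which, as Section 4.1 shows, holds only when the features lie on a single line. The motivating question therefore remains open: can composition remove the dependence on the number and length of the paths for an arbitrary verifier?

Two standard approaches fall short. With $W$ distinct steps at each of $T$ positions, exhaustive scoring takes $WT$ calls. Sampling positions and taking a union bound over paths takes $O(W\epsilon^{-2}\log M)$ calls. Once paths can recombine at shared steps, however, $\log M$ grows linearly in $T$. This failure is real: the best path on a sparse sample can travel through poor unsampled steps in order to collect good sampled ones.

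We answer the question affirmatively. Our contributions are as follows. (i) We prove a structure theorem that replaces a step graph by a series–parallel graph whose width does not depend on $T$ (Theorem 3.3). (ii) We evaluate that graph with few calls, obtaining a verification guarantee free of $M$, $T$ and any model of the scores (Theorem 3.5). (iii) We derive a distance estimator for branching programs, and show which features of the setting are necessary (Section 4). The results are theoretical. The constants are large, and the bound is not fully polynomial.

## 2 Related Works

### 2.1 Test-Time Scaling and Pure Exploration

Several reasoning methods merge steps across sampled solutions into a graph (Cao, 2023; Besta et al., 2024). Recent work on costly verification studies adaptive generation and ranking (Dughmi et al., 2026), and group testing for errors within one trace (Li et al., 2026).

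GICA builds on gap-index methods for linear bandits (Xu et al., 2018; Réda et al., 2021). Querying steps while ranking paths is a transductive problem (Fiez et al., 2019). General bounds for such problems involve a dimension, $\log M$, or a Gaussian width (Katz-Samuels et al., 2020; Maiti et al., 2026). For unrestricted scores on a step graph, these bounds can grow with $T$.

### 2.2 Property Testing and Sublinear Dynamic Programming

The closest earlier result is due to Newman (2002), who extended the regular-language tester of Alon et al. (2001). For an oblivious read-once branching program of width $w$, he distinguishes accepted inputs from $\epsilon$-far inputs with $(2^w/\epsilon)^{O(w)}$ queries. In our terms, this distinguishes a perfect path from the absence of a nearly perfect one.

Ranking imperfect paths requires distance estimation (Parnas et al., 2006), which can be much harder than testing (Fischer and Fortnow, 2006). Fischer et al. (2010) treat regular languages under the weaker edit distance with moves. We know of no earlier length-independent estimator of the Hamming distance to a branching program. Sampling has also been used to accelerate particular dynamic programs (Saks and Seshadhri, 2017; Mao and Rubinstein, 2026).

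Our unfolding starts from the midpoint recursion of Savitch (1970). Kumabe and Yoshida (2022) use random pivots in a related recursion for maximum-weight chains. The use of random priorities with telescoping logarithms of ball sizes comes from metric partitioning (Calinescu et al., 2005; Fakcharoenphol et al., 2004).

### 2.3 Optimal Stopping by Simulation

We use the martingale dual of optimal stopping (Rogers, 2002; Haugh and Kogan, 2004), its nested estimator (Andersen and Broadie, 2004), and the supersolution iteration of Chen and Glasserman (2007). Chen and Goldberg (2018) give an approximation scheme whose cost is exponential in a power of $1/\epsilon$. We need a smaller cost with no dependence on the horizon, and prove the required bound in Appendix A.3.

## 3 Methods

### 3.1 Process-Level Verification on a Step Graph

A *step graph* has layers $S_1,\dots,S_T$, each of size at most $W$, where $W\ge2$. Arcs join consecutive layers. The candidate set $\Pi$ consists of all paths $\pi=(\pi_1,\dots,\pi_T)$ along arcs. We delete steps that lie on no path.

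The graph is known. Each step $s$ has an unknown score $y(s)\in[0,1]$, and a verifier call on $s$ returns an independent $[0,1]$-valued variable with mean $y(s)$. This includes deterministic verifiers. As in GICA, the utility of a path is

$$\mu(\pi)=\frac1T\sum_{t=1}^T y(\pi_t),\qquad \mu^\star=\max_{\pi\in\Pi}\mu(\pi).$$

A step includes whatever context determines its score. Any $M$ sampled paths form a step graph with $W\le M$, namely their prefix tree. Our result is useful when equivalent states merge, so that $M$ is far larger than $W$.

### 3.2 Problem Formulation: Top-$K$ Answers over Compositional Arms

Each step of $S_T$ states a final answer. The utility of an answer is the largest utility of a path ending in it.

**Definition 3.1.** A set of $K$ answers is *$\epsilon$-optimal* if each has utility at least the $K$-th largest answer utility minus $\epsilon$.

We want to estimate $\mu^\star$, find an $\epsilon$-optimal set, and select a nearly optimal path. Writing down the whole path can require $\Omega(T)$ calls (Proposition 4.3), so we provide access to it one position at a time.

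*Remark 3.2.* If merging is approximate, and changing the prefix changes a step's score by at most $\gamma$, all guarantees lose at most $2\gamma$. Paths of unequal length can be grouped into length ranges of ratio $1+\epsilon$. For each range and answer, pad them with one shared chain of zero-score steps. This changes utilities by at most $\epsilon$ and uses $O(1+\epsilon^{-1}\log(T_{\max}/T_{\min}))$ ranges.

### 3.3 SPUR: Series–Parallel Unfolding of Reasoning

SPUR first builds a formula without calling the verifier. It then evaluates the formula through nested stopping problems.

#### 3.3.1 Formulas

A *formula* is a rooted tree in which each node $u$ covers an interval of positions, and has a value $V(u)$ and a width $w(u)$.

| Node | Structure | Value | Width |
|---|---|---|---|
| Leaf | Covers one position $t$ and carries a step $s\in S_t$ | $y(s)$ | $1$ |
| Series | Its children partition its interval | Mean of children, weighted by length | Maximum over children |
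| Parallel | Its two children each cover its interval | Maximum over children | Sum over children |

A choice among several options is represented by nested parallel nodes. Keeping one child of every parallel node gives a *route*, which assigns a step to each position. An *unfolding* is a formula on $\{1,\dots,T\}$ whose routes all belong to $\Pi$. Its root value is the best utility of a route, so it is at most $\mu^\star$.

#### 3.3.2 Unfolding Rule

Add a source at position $0$ and a sink at position $T+1$. Write $x\preceq z$ if $x=z$ or $z$ is reachable from $x$. Fix a resolution $\eta\le1/30$ and a width budget $R\ge1$.

The call $\mathrm{Unfold}(x_a,x_b,\omega)$ takes steps $x_a\preceq x_b$ at positions $a<b$, and a weight $\omega\ge1/R$. It builds a formula on the positions strictly between $a$ and $b$. If $L=b-a$ equals $1$, it returns nothing. Otherwise it proceeds as follows, using fresh randomness.

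1. Put $\rho=\lfloor\eta L\rfloor$ and $F(t)=\{x\in S_t:x_a\preceq x\preceq x_b\}$.
2. Draw a uniform integer $m\in[a+L/3,\,b-L/3]$ and a uniform ordering of $S_m$.
3. Each pair $(u,v)\in F(m-2\rho)\times F(m+2\rho)$ with $u\preceq v$ votes for the first $x\in S_m$ satisfying $u\preceq x\preceq v$. Let $p(x)$ be the number of votes for $x$, divided by $|F(m-2\rho)|\,|F(m+2\rho)|$.
4. Keep each $x$ with $\omega p(x)\ge1/R$. For each such *checkpoint*, put $\mathrm{Unfold}(x_a,x,\omega p(x))$, the leaf $x$, and $\mathrm{Unfold}(x,x_b,\omega p(x))$ in series.
5. Return these options in parallel. If there are none, return any one path between $x_a$ and $x_b$.

The unfolding is $\mathrm{Unfold}(\text{source},\text{sink},1)$.

**Theorem 3.3** (Series–parallel unfolding). *Let $\epsilon\in(0,1/4]$ and $\Lambda=\ln(\epsilon^{-1}\ln4W)$. There are choices of $\eta$ and $R=W^{O(\Lambda\log(1/\epsilon))}$ with the following properties. The unfolding always has width at most $R$. For every fixed $\pi\in\Pi$, the nearest route differs from $\pi$ in at most $\epsilon T$ positions in expectation.*

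#### 3.3.3 Thinning Rule

A *stopping problem* here is a known finite acyclic Markov chain. Each visit to a state yields an independent reward in $[0,1]$, whose law depends only on that state. A player sees the rewards in order and collects one by stopping, at the latest at a terminal state. Let $v$ be the best expected reward. Drawing a reward has a price, and we suppose that the prices along any run sum to at most $C$.

Fix $\zeta\in(0,1/4]$. Round rewards down to multiples of $\zeta$, giving $\ell=\lfloor1/\zeta\rfloor+1$ *levels*. Put $N=\lceil1/\zeta\rceil$ and $D=\lceil N\ell/\zeta\rceil$.

At each visit, simulate $N$ independent continuations. Halt each continuation when it next meets a reward of the current level. *Mark* the visit if at least one continuation ends without meeting that level. Terminal visits are always marked.

The *thinned chain* starts at a dummy state of reward zero and moves from one marked visit to the next. It ends at a terminal visit or at the $D$-th mark. Its state $x$ records the original state, the rounded reward $Z(x)$, and the number of marks so far.

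#### 3.3.4 Estimation Rule

On the thinned chain, define random estimators $Y_j(x)$, starting from $Y_0=1$. Put $n=\lceil(24D/\zeta)^2\rceil$.

To draw $Y_{j+1}(x)$, simulate a run $X_0=x,X_1,\dots$ to its end. For each transition $i$, compute two averages: one of $n$ draws of $Y_j(X_i)$, and one of draws of $Y_j$ at $n$ freshly sampled successors of $X_{i-1}$. All draws are independent. Let $\Delta_i$ be the first average minus the second, and return

$$Y_{j+1}(x)=\max_{s\ge0}\Big(Z(X_s)-\sum_{i=1}^{s}\Delta_i\Big).\tag{1}$$

**Lemma 3.4.** *Let $J=\lceil\log_{4/3}(1/\zeta)\rceil$. With probability at least $0.9$, the mean of $n$ draws of $Y_J$ at the dummy state is within $4\zeta$ of $v$. Its expected price is at most $C\exp(O(\log^2(1/\zeta)))$.*

To apply this to a formula, give a node $u$ the *rank* $\lfloor\log_2w(u)\rfloor$. Call the wider child of a parallel node *heavy* and the other child *light*, breaking ties arbitrarily. A light child has smaller rank than its parent.

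A node $u$ of rank $r\ge1$ defines a stopping problem whose runs descend from $u$:

- At a series node of rank $r$, move to a child with probability proportional to its length. No reward is offered.
- At a parallel node of rank $r$, offer the value of the light child as the reward, and move to the heavy child.
- At the first node of rank below $r$, offer its value and end the run.

By backward induction, this problem has value $V(u)$.

---

**Algorithm 1** $\mathrm{Est}(u)$, with parameters $\zeta$ and $R$

1. If $u$ has rank $0$, it has only one route. Return the mean of $O(\zeta^{-2}\log(R/\zeta))$ verifier calls at uniform positions of that route.
2. Otherwise form the stopping problem of $u$, drawing every reward by a fresh recursive call to $\mathrm{Est}$.
3. Run the estimator of Lemma 3.4. Abort with output $0$ if it would exceed ten times the bound on its expected price.
4. Return the median of $O(\log(R/\zeta))$ repetitions of line 3, clipped to $[0,1]$.

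---

### 3.4 Sample Complexity Analysis

**Theorem 3.5** (Sample complexity of SPUR). *There is an absolute constant $c$ with the following property. Let $\epsilon,\delta\in(0,1/4]$, and put*

$$\Lambda=\ln\frac{\ln4W}{\epsilon},\qquad Q=W^{\,c\,\Lambda^3\ln(1/\epsilon)}.$$

*For every step graph of width at most $W$, of any length, and for every verifier:*

*(a) $Q\ln(1/\delta)$ calls suffice to estimate $\mu^\star$ within $\epsilon$ with probability at least $1-\delta$.*

*(b) $Q\ln(1/\delta)$ calls suffice to find an $\epsilon$-optimal set of $K$ answers with probability at least $1-\delta$.*

*(c) One can select a random path $\widehat\pi\in\Pi$ with $\mathbb E\,\mu(\widehat\pi)\ge\mu^\star-\epsilon$, and reveal any requested step $\widehat\pi_t$ using at most $Q$ calls. All requests are answered from the same path.*

*Proof sketch.* The full proof is in Appendix A. Fix an optimal path. At each position, count the steps that this path could visit by a detour of radius $r$. As $r$ grows, the count rises from $1$ to at most $W$. Both the weight spent on a checkpoint and the damage it causes are controlled by increments of the logarithm of this count. These increments telescope across scales, which removes $T$.

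The resulting formula has $O(\log R)$ ranks. Thinning reduces each stopping problem to a polynomial number of decisions in $1/\zeta$. Each use of (1) then reduces the error by a constant factor. A rank therefore multiplies the cost by only $\exp(O(\Lambda^2))$. $\square$

## 4 Consequences and Limits

We consider three questions. **RQ1:** How does the guarantee compare with GICA's? **RQ2:** What does it imply outside verification? **RQ3:** Which restrictions are necessary?

### 4.1 Comparison with the Linear Guarantee (RQ1)

GICA's Assumption 3.2 concerns every nonzero path-feature difference $g$ and every nonzero step feature $x$. It requires their squared cosine in the inner product $A^{-1}$ to be at least $\rho^\dagger>0$, for every matrix $A\succeq\lambda I$.

**Proposition 4.1.** *This assumption forces every such $g$ and $x$ to be collinear.*

*Proof.* If they are linearly independent, there is a positive definite $B$ with $g^\top Bx=0$. For large $\kappa$, the matrix $A=\kappa B^{-1}$ satisfies $A\succeq\lambda I$ and gives cosine zero. $\square$

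GICA's sample-complexity theorem thus covers effectively one-parameter score models. This does not affect its separate correctness result or its experiments. Theorem 3.5 allows up to $WT$ unrelated scores, at the price of a dependence on $W$.

### 4.2 Distance to a Branching Program (RQ2)

**Corollary 4.2.** *Consider an oblivious read-once branching program of width $w\ge2$ on $T$ bits, possibly nondeterministic, that accepts some input. The Hamming distance from an unknown input to its language can be estimated within $\epsilon T$, with probability at least $3/4$, using $w^{O(\log^4(\epsilon^{-1}\log w))}$ queries.*

*Proof.* Take as steps the transitions that lie on accepting computations. There are at most $2w^2$ per layer. Give a transition score $1$ if its label agrees with the input bit, and $0$ otherwise. The distance is $T(1-\mu^\star)$, so Theorem 3.5(a) applies. $\square$

### 4.3 Necessary Restrictions (RQ3)

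**Proposition 4.3.** *For sufficiently small $\epsilon$ and $\delta$:*

*(a) Finding an $\epsilon$-optimal answer can require $\Omega(W\epsilon^{-2}\log(1/\delta))$ calls.*

*(b) Writing down a whole path with expected utility at least $\mu^\star-\epsilon$ can require $\Omega(T)$ calls, even when $W=2$.*

*(c) If $\Pi$ may be an arbitrary subset of the paths of the graph, estimating $\mu^\star$ can require $\Omega(T)$ calls, even when $W=2$.*

*Proof.* For (a), use $W$ disjoint paths, each with a constant mean and Bernoulli feedback. The claim is then the best-arm lower bound of Mannor and Tsitsiklis (2004).

For the other parts, use steps $(t,0)$ and $(t,1)$ with all arcs present. Let $y(t,i)=\mathbf 1\{i=z_t\}$ for a hidden word $z$. For (b), take $z$ uniform. After $T/2$ calls, any output has expected utility at most $3/4$, whereas $\mu^\star=1$.

Part (c) is a standard coding argument (Ben-Sasson et al., 2005). By the Gilbert–Varshamov bound, there is a linear code of rate at most $1/2$ whose dual distance is $d=\Omega(T)$. Let $\Pi$ be this code. A uniform codeword $z$ gives $\mu^\star=1$. A uniform word gives $\mu^\star\le0.95$ with probability $1-o(1)$, by counting Hamming balls. In both cases any $d-1$ coordinates are uniform, so fewer than $d$ adaptive queries cannot distinguish them. $\square$

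## 5 Conclusion

When reasoning paths recombine at shared steps, the number of verifier calls needed to match exhaustive scoring within $\epsilon$ is bounded in terms of the width and $\epsilon$ alone. No model of the verifier is needed. The bound is almost polynomial in the width, and whether $\mathrm{poly}(W/\epsilon)$ calls suffice remains open.

## A Theoretical Analysis

We prove the unfolding theorem first, then the stopping estimate, and finally the sample-complexity bound.

### A.1 Notation and Preliminaries

Fix $\pi\in\Pi$. Let $\pi_t$ be the source for $t\le0$ and the sink for $t>T$. The *radius* of a step $x\in S_t$ is

$$r(x)=\min\{k\in\mathbb Z_{\ge0}:\pi_{t-k}\preceq x\preceq\pi_{t+k}\}.$$

The source and sink have radius zero. Within $S_t$, only $\pi_t$ has radius zero. For real $r\ge0$, define

$$B(t,r)=\{x\in S_t:r(x)\le r\},\qquad \phi(t,r)=\ln|B(t,r)|,$$

and let $h(t,r)$ be the mean radius of the elements of $B(t,r)$. Both $\phi$ and $h$ are nondecreasing in $r$, and $0\le\phi\le\ln W$.

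With $H_W=\sum_{i\le W}1/i$, the parameters of Theorem 3.3 are

$$\eta=\frac{\epsilon}{2\cdot10^4H_W},\qquad q=\lceil\log_2(2/\eta)\rceil,\qquad A=24q\ln W,\qquad \ln R=3A\lceil\log_2(2/\epsilon)\rceil.$$

The next lemma is the reason that sums over scales do not depend on $T$.

**Lemma A.1.** *For every position $t$,*

$$\sum_{j\ge0}\big[\phi(t,2^{j+1})-\phi(t,\eta2^j)\big]\le q\ln W,\qquad \sum_{j\ge0}2^{-j}h(t,6\eta2^j)\le12\eta H_W.$$

*Proof.* Since $\eta2^j\ge2^{j+1-q}$, the first sum is bounded by $q$ telescoping sums, each at most $\ln W$.

For the second, list the radii in $S_t$ as $r_1\le r_2\le\cdots$. If $r_i\le r$, then $|B(t,r)|\ge i$. Hence $h(t,r)\le\sum_{i:r_i\le r}r_i/i$. For $r_i>0$, the sum of $2^{-j}$ over those $j$ with $6\eta2^j\ge r_i$ is at most $12\eta/r_i$. Exchanging the sums gives the claim. $\square$

### A.2 Proof of Theorem 3.3: Series–Parallel Unfolding

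#### A.2.1 Validity and Width

A checkpoint that receives a vote satisfies $x_a\preceq x\preceq x_b$. By induction, every route is a path.

We claim that a call with weight $\omega\ge1/R$ returns a formula of width at most $R\omega$. This holds when it returns a single path. Otherwise, by induction, the option for a kept checkpoint $x$ has width at most $\max\{1,R\omega p(x)\}=R\omega p(x)$. Since $\sum_xp(x)\le1$, the claim follows. The root therefore has width at most $R$.

#### A.2.2 One Checkpoint

Call $\mathrm{Unfold}(x_a,x_b,\omega)$ *live* if $L\ge2$ and $r(x_a),r(x_b)\le L/10$. The initial call is live. The following lemma finds a checkpoint that both receives many votes and is close to $\pi$.

**Lemma A.2.** *At a live call one can choose $x\in S_m$ with $p(x)\ge W^{-2}$ such that, averaging over the ordering of $S_m$,*

$$\mathbb E[r(x)\mid m]\le3h(m,3\eta L),\tag{2}$$

$$\mathbb E[-\ln p(x)\mid m]\le\sum_{i=-1}^{1}\big[\phi(m+2i\rho,L)-\phi(m+2i\rho,\eta L)\big].\tag{3}$$

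*Proof.* Since $3\rho\le L/10$, the interval $[m-3\rho,m+3\rho]$ lies inside $[a+L/10,\,b-L/10]$. We first show that, for $t=m\pm2\rho$,

$$B(t,\rho)\subseteq F(t)\subseteq B(t,L).\tag{4}$$

If $x\in B(t,\rho)$, then $x_a\preceq\pi_{a+r(x_a)}\preceq\pi_{t-\rho}\preceq x$, and symmetrically $x\preceq x_b$. If $x\in F(t)$, then $\pi_{a-r(x_a)}\preceq x_a\preceq x$. Here $t-a+r(x_a)\le2L/3+L/15+L/10<L$, and the other side is symmetric. This proves (4).

Call a pair $(u,v)\in B(m-2\rho,\rho)\times B(m+2\rho,\rho)$ *good*. A good pair satisfies

$$\pi_{m-3\rho}\preceq u\preceq\pi_{m-\rho},\qquad \pi_{m+\rho}\preceq v\preceq\pi_{m+3\rho}.$$

So it votes, and the set of steps of $S_m$ between $u$ and $v$ contains $B(m,\rho)$ and is contained in $B(m,3\rho)$.

List $B(m,3\rho)$ in the random order, and let $\nu$ be the index of the first element of $B(m,\rho)$. Every good pair votes for one of the first $\nu$ elements. Choose $x$ to be the one among them with the most votes. It has at least one vote, so $p(x)\ge W^{-2}$. By (4),

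$$p(x)\ge\frac1\nu\cdot\frac{|B(m-2\rho,\rho)|}{|B(m-2\rho,L)|}\cdot\frac{|B(m+2\rho,\rho)|}{|B(m+2\rho,L)|}.$$

For a uniform ordering,

$$\mathbb E[\nu\mid m]=\frac{|B(m,3\rho)|+1}{|B(m,\rho)|+1}\le\frac{|B(m,L)|}{|B(m,\rho)|}.$$

Radii are integers, so $B(t,\rho)=B(t,\eta L)$. Jensen's inequality now gives (3).

Let $z$ be the first element of the list, which is uniform in $B(m,3\rho)$. If $\nu=1$, then $x=z$. Otherwise $r(z)>\rho$, while $r(x)\le3\rho$. In both cases $r(x)\le3r(z)$, which gives (2). $\square$

#### A.2.3 Summing over Scales

Imagine running the construction without the threshold $1/R$. Starting from the root, follow the checkpoint of Lemma A.2 into its two subcalls, and stop at calls that are not live. We call this process the *guide*.

Identify each of its live calls $I$ with its set of interior positions. Write $L_I$, $m_I$, $\rho_I$ and $x_I$ for its length, split position, offset and checkpoint. Put $c_I=-\ln p(x_I)$ and $j(I)=\lfloor\log_2L_I\rfloor$.

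**Lemma A.3.** *Conditionally on the guide reaching a live call $I_0$,*

$$\mathbb E\sum_I r(x_I)\le288\,\eta H_W|I_0|,\qquad \mathbb E\sum_I|I|\,c_I\le A|I_0|.$$

*Both sums run over $I_0$ and its live descendants in the guide.*

*Proof.* The position $m_I$ is uniform on $L_I-2\lceil L_I/3\rceil+1\ge L_I/4$ integers. The positions $m_I\pm2\rho_I$ also lie in $I$. Each subcall has length at most $2L_I/3$, so a position lies in at most two calls with a given value of $j(I)$. Thus, for any nonnegative deterministic functions $\psi_j$ and any $i\in\{-1,0,1\}$,

$$\mathbb E\sum_IL_I\,\psi_{j(I)}(m_I+2i\rho_I)\le4\,\mathbb E\sum_I\sum_{t\in I}\psi_{j(I)}(t)\le8\sum_{t\in I_0}\sum_j\psi_j(t).\tag{5}$$

For the first claim, combine (2) with (5), taking $\psi_j(t)=3\cdot2^{-j}h(t,6\eta2^j)$. For the second, use $|I|\le L_I$ and apply (5) to each of the three terms of (3), taking $\psi_j(t)=\phi(t,2^{j+1})-\phi(t,\eta2^j)$. Lemma A.1 gives the stated constants. $\square$

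Let $C(t)=\sum_{I\ni t}c_I$, summed over the live calls of the guide. The next bound is the usual restart argument, as in Khas'minskii's lemma.

**Lemma A.4.** *For an independent uniform position $t$ and every integer $k\ge0$, we have $\mathbb P(C(t)>3Ak)\le2^{-k}$.*

*Proof.* We prove the statement by induction on $k$, for the guide started at any live call $I_0$ and $t$ uniform in $I_0$. The case $k=0$ is trivial.

By Lemma A.3, the total cost along the calls containing $t$ has mean at most $A$. It therefore exceeds $2A$ with probability at most $1/2$. When the running sum first exceeds $2A$, it is at most $3A$, because $c_I\le2\ln W\le A$. Condition on the history to that point and on the subcall containing $t$. Within that subcall, $t$ is uniform and the randomness is fresh. The induction hypothesis applies to the remaining cost. If no live subcall contains $t$, the remaining cost is zero. $\square$

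#### A.2.4 The Approximating Route

In the actual unfolding, follow the guide wherever the call is live and its checkpoint is kept. Choose arbitrarily elsewhere. If $C(t)\le\ln R$, every checkpoint of the guide on the way to $t$ is kept. The route can therefore differ from $\pi$ at $t$ only in three cases.

1. $C(t)>\ln R$. By Lemma A.4, this accounts for at most $\epsilon T/2$ positions in expectation.
2. $t=m_I$ and $x_I\ne\pi_t$. Then $r(x_I)\ge1$, so there are at most $\sum_Ir(x_I)$ such positions.
3. $t$ lies inside a call where the guide stopped. That call has an endpoint $x_I$ with $L<10r(x_I)$. These calls have disjoint interiors, so each checkpoint is an endpoint of at most two of them. They contain at most $20\sum_Ir(x_I)$ positions.

By Lemma A.3, the last two cases account for at most $21\cdot288\,\eta H_WT\le\epsilon T/2$ positions in expectation. Finally $q=O(\Lambda)$, so $\ln R=O(\Lambda\log(1/\epsilon)\log W)$. $\square$

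### A.3 Proof of Lemma 3.4: The Stopping Estimate

We first show that thinning is cheap and nearly preserves the value.

**Lemma A.5.** *Simulating the thinned chain from any state has expected price at most $(1+N\ell)C$. Its stopping value lies in $[v-3\zeta,\,v]$.*

*Proof.* Fix a level $z$. A test continuation from a visit of level $z$ has the same conditional law as the main run's own segment up to its next visit of that level, or up to its end. These segments of the main run are disjoint, so their prices sum to at most $C$. Summing over the $N$ tests and $\ell$ levels, and adding the main run, gives the price bound.

At a visit of level $z$, let $\beta$ be the conditional probability that no later visit has that level. The visit is marked with probability $1-(1-\beta)^N\le N\beta$. A run has at most one last visit of each level, so the sum of $\beta$ over all visits has expectation at most $\ell$. The expected number of marks is thus at most $N\ell$. More than $D$ marks occur with probability at most $\zeta$.

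Now start at a visit of level $z$, and number the visits of that level from this one onward. Let $E_i$ be the event that the $i$-th exists and all earlier ones are unmarked, and let $\beta_i$ be its value of $\beta$. The probability that none is ever marked is

$$\sum_i\mathbb E\big[\mathbf 1_{E_i}\beta_i(1-\beta_i)^N\big]\le\frac1N\sum_i\mathbb E\big[\mathbf 1_{E_i}\big(1-(1-\beta_i)^N\big)\big]\le\frac1N.$$

The first inequality uses $1-(1-\beta)^N\ge N\beta(1-\beta)^{N-1}$. The second holds because its sum is the probability that some visit is marked.

Take an optimal rule for the original problem, which ignores the marks. When it would stop, instead stop at the first marked visit of the same level from then on. Rounding, the absence of such a visit, and truncation at $D$ marks each cost at most $\zeta$. The thinned chain is Markov with respect to the full history, so the use of unmarked past visits by this rule cannot beat its optimal value. This proves the lower bound. Marks are independent randomization given the current visit, so they cannot increase the value. $\square$

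Let $P$ be the transition operator of the thinned chain and $v(x)$ its value from $x$. A *supersolution* is a function $U$ with $U\ge Z$ everywhere and $U\ge PU$ at nonterminal states. Backward induction gives $U\ge v$. The next lemma shows that one exact dual update contracts the error.

**Lemma A.6.** *Let $U$ be a supersolution with $U-v\le e$ everywhere. Along a run from $x$, put*

$$\overline Y=\max_{s\ge0}\Big(Z(X_s)-\sum_{i=1}^{s}\big[U(X_i)-PU(X_{i-1})\big]\Big).$$

*Then $0\le\overline Y\le U(x)$ and $\mathbb E\overline Y\le v(x)+3e/4$.*

*Proof.* Put $g_s=U(X_s)-Z(X_s)$ and $a_s=\sum_{i<s}(U-PU)(X_i)$. Both are nonnegative, and $a_s$ is nondecreasing. The expression being maximized equals $U(x)-g_s-a_s$, and at $s=0$ it equals $Z(x)$. This proves the first claim, and also the second when $e=0$.

Suppose $e>0$, and let $d=\mathbb E\min_s(g_s+a_s)$. Then $\mathbb E\overline Y=U(x)-d$. The sum in the definition of $\overline Y$ is a martingale, so optional stopping gives

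$$U(x)-v(x)=\min_\tau\mathbb E(g_\tau+a_\tau).\tag{6}$$

Let $\sigma$ be the first $s$ at which $g_s+a_s\le e/2$, or $X_s$ is terminal, or $a_{s+1}>e/2$. Since $a_{s+1}$ is known at time $s$, this is a stopping time, and $a_\sigma\le e/2$.

If the first condition holds at $\sigma$, stop. Otherwise continue optimally from $X_\sigma$. By (6) applied there, this adds at most $e$ to $a_\sigma$ in conditional expectation. In this second case $\min_s(g_s+a_s)>e/2$, an event of probability at most $2d/e$. Hence (6) gives $U(x)-v(x)\le e/2+2d$. It follows that

$$\mathbb E\overline Y-v(x)\le\min\{e-d,\ e/2+d\}\le3e/4.\qquad\square$$

*Proof of Lemma 3.4.* Put $U_j(x)=\mathbb EY_j(x)$ and $e_j=\sup_x(U_j(x)-v(x))$.

Every $U_j$ is a supersolution. This is clear for $U_0=1$, and (1) gives $U_{j+1}\ge Z$. At a nonterminal state, (1) equals $\max\{Z(x),Y'-\Delta_1\}$. Given $X_1$, the variable $Y'$ has the law of $Y_{j+1}(X_1)$. Since $\mathbb E\Delta_1=0$, we obtain $U_{j+1}\ge PU_{j+1}$.

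We show by induction that $e_j\le1$ and $\|Y_j(x)\|_2\le3$ for all $x$. Both hold for $j=0$. Given the run, each $\Delta_i$ is within $6/\sqrt n$ of $U_j(X_i)-PU_j(X_{i-1})$ in $L^2$. There are at most $D$ transitions. With $\overline Y$ built from $U_j$, this gives

$$\|Y_{j+1}(x)-\overline Y\|_2\le6D/\sqrt n\le\zeta/4.$$

Lemma A.6 now yields $\|Y_{j+1}(x)\|_2\le2+\zeta/4\le3$ and

$$e_{j+1}\le\tfrac34e_j+\tfrac\zeta4\le1.$$

This completes the induction and shows that $0\le e_J\le(3/4)^J+\zeta\le2\zeta$.

The final average has standard deviation at most $3/\sqrt n\le\zeta/8$. By Chebyshev's inequality, it is within $\zeta$ of its mean with probability at least $63/64$. Together with Lemma A.5, the total error is at most $4\zeta$.

A draw of $Y_{j+1}$ uses at most $1+Dn$ full or partial runs, and at most $2Dn$ draws of $Y_j$. The estimator therefore uses at most $n(4Dn)^J$ runs. Each has conditional expected price at most $(1+N\ell)C$. Since $D,n,N,\ell$ are polynomial in $1/\zeta$ and $J=O(\log(1/\zeta))$, the price bound follows. $\square$

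### A.4 Proof of Theorem 3.5: Sample Complexity of SPUR

It remains to follow the error and cost through the ranks.

**Lemma A.7.** *There is $\Gamma=\exp(O(\log^2(1/\zeta)))\log(R/\zeta)$ with the following property. Let $u$ have rank $r$ in a formula of width at most $R$. Then $\mathrm{Est}(u)$ makes at most $w(u)\Gamma^{r+1}$ verifier calls. With probability at least $1-\zeta/R$, it is within $(5r+1)\zeta$ of $V(u)$.*

*Proof.* Rank zero follows from Hoeffding's inequality.

Let $r\ge1$. Along any run from $u$, the subformulas that supply rewards have rank below $r$. Their widths sum to at most $w(u)$, since a parallel move removes the width of the light child and a series move never increases width. So a run has at most $R$ rewards. By induction, their total price is at most $C=w(u)\Gamma^r$.

With probability at least $1-\zeta$, all rewards along a run are within $(5r-4)\zeta$ of their true values. The expected largest error is therefore at most $(5r-3)\zeta$. Estimation noise is independent of future transitions, so the stopping value with estimated rewards is within $(5r-3)\zeta$ of $V(u)$.

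Lemma 3.4 adds an error of at most $4\zeta$ with probability at least $0.9$. By Markov's inequality, line 3 aborts with probability at most $0.1$. The median in line 4 reduces the failure probability to $\zeta/R$. The total number of calls is at most $C\Gamma$ for a suitable $\Gamma$ of the stated size. $\square$

*Proof of Theorem 3.5.* Apply Theorem 3.3 with accuracy $\epsilon/20$. Taking $\pi$ optimal shows that $\mu^\star-V(\text{root})$ is nonnegative and has mean at most $\epsilon/20$. Put

$$\zeta=\frac{\epsilon}{44\log_2^2(2R)},\qquad \alpha=5\zeta\log_2(2R)\le\frac\epsilon2.$$

Then $\log(1/\zeta)=O(\Lambda)$ and $\Gamma=\exp(O(\Lambda^2))$. By Lemma A.7, any node can be estimated within $\alpha$, with failure probability at most $\zeta/R$, using at most

$$R\,\Gamma^{\log_2(2R)}=R^{O(\Lambda^2)}=W^{O(\Lambda^3\log(1/\epsilon))}\tag{7}$$

calls.

*(a)* By Markov's inequality, $V(\text{root})\ge\mu^\star-\epsilon/2$ with probability at least $0.9$. Hence $\mathrm{Est}(\text{root})$ is within $\epsilon$ of $\mu^\star$ with probability at least $0.8$. Take the median over $O(\log(1/\delta))$ independent unfoldings.

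*(b)* There are at most $W$ answers. For each one, restrict the graph to the paths ending in it, and apply (a) with accuracy $\epsilon/2$ and failure probability $\delta/W$. When all estimates are accurate, the $K$ answers with the largest estimates form an $\epsilon$-optimal set. The extra factor $O(W\log W)$ is absorbed into $Q$.

*(c)* At each parallel node $u$ with light child $l$, choose $l$ if $\mathrm{Est}(l)\ge\mathrm{Est}(u)-2\alpha$, and otherwise choose the heavy child. Use independent estimates at different nodes. These choices define a route $\widehat\pi$. Compute each choice only when it is first needed, and store it.

Width strictly decreases at a parallel node, so the descent to any position passes at most $R$ such nodes. Revealing $\widehat\pi_t$ therefore costs at most $2R$ times (7).

Define the loss at a parallel node as its value minus the value of its chosen child. Then $V(\text{root})-\mu(\widehat\pi)$ is the average, over positions $t$, of the total loss along the descent to $t$.

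Suppose both estimates at $u$ are accurate. If the heavy child is chosen, then $V(l)<V(u)$, so the loss is zero. If the light child is chosen, the loss is at most $4\alpha$. A descent takes at most $\log_2R$ light children.

Conditionally on reaching a node, one of its estimates is inaccurate with probability at most $2\zeta/R$, and the loss is then at most $1$. Therefore

$$\mathbb E\big[V(\text{root})-\mu(\widehat\pi)\big]\le4\alpha\log_2R+2\zeta\le\epsilon/2.$$

Adding the unfolding loss of $\epsilon/20$ gives $\mathbb E\,\mu(\widehat\pi)\ge\mu^\star-\epsilon$. $\square$
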